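\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dom}{\operatorname{dom}}

\title{Sharp conditions for differential stability\\
of a class of convex optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We study a convex optimal control problem with
$C^1$ costs, a linear state equation, a perturbed initial state, an $L^p$
noise, and a convex constraint set in $L^p$. An, Yao, and Yen proved, for
integrands with growth of order $p$ and under some regularity assumptions,
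that the optimal value function has at most one subgradient wherever an
optimal control exists. We determine how far this property extends. For an
autonomous integrand and a uniformly surjective noise matrix, it holds for
all convex constraint sets if and only if the integrand satisfies a
condition of Tonelli--Morrey type. Growth of order $p+1$ always suffices.
Under any faster growth bound, a single $C^\infty$ integrand yields every
proper lower semicontinuous convex function as an optimal value function
when the constraint set varies. For autonomous integrands independent of the
noise, and with affine terms and auxiliary controls allowed, we also
characterize the costs for which existence of an optimal control need not be
assumed.
\end{quote}

\section{Introduction}

Tonelli's direct method produces minimizers whose derivatives may be
unbounded, and the Euler equation for such minimizers needs a separate
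justification. The classical sufficient condition, due to Tonelli and
Morrey, bounds the gradient of the integrand in terms of the integrand
itself; see \cite[Chapter~16]{Clarke}. Ball and Mizel \cite{BM} showed that
the equation can fail in general. Weaker sufficient conditions can be found
in \cite{FM}, and convex integrands of the gradient without upper growth
bounds are treated in \cite{KK}. For problems convex in the state and the
velocity jointly, Rockafellar \cite{R71a,R72} obtained adjoint arcs by
duality.

\medskip
Adjoint arcs also describe how the optimal value reacts to perturbations.
Subdifferentials of optimal value functions were studied in \cite{MNY} for
general mathematical programs and in \cite{AY,YAHL} for convex ones. For
control problems we refer to \cite{DJV,Goebel,MS,TT}. In particular,
Moussaoui and Seeger \cite{MS} described subgradients through an approximate
maximum principle, without assuming that optimal controls exist.

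\medskip
Building on the work of Thuy and Toan \cite{TT}, An, Yao, and Yen \cite{AYY}
considered controls in a convex set $\U\subset L^p$, which need not be given
by pointwise constraints. They expressed the subgradients of the optimal
value function $V$ through the solution of one adjoint equation. Hence
$\partial V(\bar w)$ is a singleton or is empty, and their second theorem
shows that the singular subdifferential is trivial. They assume that the
integrand has growth of order $p$, that an optimal control exists, that $\U$
has interior points, and that a kernel inclusion and a closed range
condition hold.

\medskip
Our purpose is to find the exact limits of these conclusions for convex
$C^1$ costs. Theorem~\ref{T1} proves them, at parameters where an optimal
control exists, under a single integrability condition. That condition holds
for every integrand of our class if $\U$ contains a bounded control, and for
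every $\U$ if the integrand has growth of order $p+1$ or is a polynomial.
Three constructions then show what cannot be improved.
\begin{itemize}
\item For autonomous integrands and a uniformly surjective noise matrix, a
Tonelli--Morrey type condition is \emph{necessary} as well as sufficient for
the conclusions to hold for all $\U$ (Theorem~\ref{T2}).
\item The exponent $p+1$ is optimal. Under any bound growing faster than
$r^{p+1}$ there is one smooth problem for which $V$ can be made equal to any
proper lower semicontinuous convex function by the choice of $\U$
(Theorem~\ref{T3}).
\item Consider an autonomous integrand independent of the noise, and allow
affine terms and auxiliary controls. Then $V$ is G\^ateaux differentiable
wherever it is finite, for all $\U$ and with or without optimal controls,
exactly when the Tonelli--Morrey condition holds and the conjugates of the
costs have a strict convexity property (Theorem~\ref{T4}).
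\end{itemize}
By Theorem~\ref{T1}, the counterexamples in the first two items have to use
constraint sets that contain no bounded control.

\medskip
Some ingredients are classical. Under the growth and existence assumptions
of \cite{AYY}, the remaining assumptions can be removed by the touching
argument of Benveniste and Scheinkman \cite{BS}, and we claim no novelty for
that case. Our multiplier lemma uses Rockafellar's perturbation method and
ideas from his study of integral functionals on $L^\infty$ \cite{R71b}. The
link between integrability conditions, state constraints, and singular
multipliers goes back to \cite{R71a,R72}. It is a standard remark in the
theory of $(p,q)$-growth that a convex function of growth $p+1$ has a
gradient of growth $p$. The duality between smoothness and strict convexity
is in \cite[Section~26]{R70}. To our knowledge, the two characterizations
and the optimality of $p+1$ for this problem are new.

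\medskip
Section~2 states the problem and collects elementary facts. The four
theorems are proved in Section~3. Section~4 gives explicit examples for the
vehicle model used in \cite{AYY}.

\section{Preliminaries}

Let $1\le p<\infty$ and $1/p+1/q=1$. All function spaces are over $[0,1]$.
We write $|\cdot|$ for Euclidean norms and for Lebesgue measure. Put
\[
U=L^p([0,1],\R^m),\qquad W=\R^n\times L^p([0,1],\R^k),\qquad d=n+m+k,
\]
so that $W^*=\R^n\times L^q([0,1],\R^k)$. For $u\in U$ and
$w=(\alpha,\theta)\in W$, let $x_{u,w}$ be the solution of
\begin{equation}\label{state}
\dot x=A(t)x+B(t)u+C(t)\theta,\qquad x(0)=\alpha,
\end{equation}
and put $z_{u,w}=(x_{u,w},u,\theta)$. Given $g:\R^n\to\R$, an integrand
$L(t,z)$ with $z=(x,u,v)\in\R^d$, and a convex set $\U\subset U$, define
\begin{gather*}
I(z)=\int_0^1L(t,z(t))\,dt,\qquad J(u,w)=g(x_{u,w}(1))+I(z_{u,w}),\\
V(w)=\inf\{J(u,w)\mid u\in\U\}.
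\end{gather*}
A control $\bar u\in\U$ is \emph{optimal at $\bar w$} if
$J(\bar u,\bar w)=V(\bar w)\in\R$. The following assumptions are in force
throughout the paper.
\begin{description}
\item[(H1)] The matrix functions $A,B,C$ are measurable and essentially
bounded.
\item[(H2)] The functions $g$ and, for a.e.\ $t$, $L(t,\cdot)$ are convex
and $C^1$. For every $z$ the function $L(\cdot,z)$ is integrable, and
$\nabla L(\cdot,0)$ is essentially bounded.
\end{description}
Here $\nabla L=(L_x,L_u,L_v)$. Both assumptions hold in \cite{AYY}. Note
that (H2) imposes no upper bound on the growth of $L$. It holds for every
convex $C^1$ integrand that is \emph{autonomous}, that is, independent
of $t$.

By (H2), $L(t,z)\ge L(t,0)-c|z|$. Thus $I$ is a convex functional on $L^1$
with values in $(-\infty,+\infty]$. Since a convex function on a cube is
maximal at a vertex, $\sup_{|z|\le R}|L(\cdot,z)|$ is integrable for
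every $R$.

By (H1), the map $(u,w)\mapsto x_{u,w}$ is linear and bounded into the space
of continuous functions. For $\gamma\in\R^n$ and $\mu_1\in L^1$, let
$y\in W^{1,1}$ solve
\begin{equation}\label{adj}
\dot y+A^Ty=\mu_1,\qquad y(1)=-\gamma.
\end{equation}
Integrating the derivative of $y\cdot x_{u,w}$ gives
\begin{equation}\label{green}
\gamma\cdot x_{u,w}(1)+\int_0^1\mu_1\cdot x_{u,w}\,dt
=-y(0)\cdot\alpha-\int_0^1y\cdot(Bu+C\theta)\,dt.
\end{equation}

The function $V$ is convex. If $V(\bar w)$ is finite, its subdifferential
and singular subdifferential are (see \cite[Proposition~4.2]{AY} for the
latter)
\begin{align*}
\partial V(\bar w)&=\{w^*\in W^*\mid
 \langle w^*,w-\bar w\rangle\le V(w)-V(\bar w)\text{ for all }w\},\\
\partial^\infty V(\bar w)&=\{w^*\in W^*\mid
 \langle w^*,w-\bar w\rangle\le0\text{ whenever }V(w)<+\infty\}.
\end{align*}
Recall that a convex function on a Banach space which is finite at one point
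and bounded above on bounded sets is finite and continuous. It then has a
subgradient at each point, and it is G\^ateaux differentiable exactly where
the subgradient is unique.

For a finite convex function $f$ on a Euclidean space, with conjugate $f^*$,
put
\[
D_f(z,\mu)=f(z)+f^*(\mu)-\mu\cdot z=\sup_h\{\mu\cdot h-f(z+h)+f(z)\}.
\]
This number lies in $[0,+\infty]$ and vanishes exactly when
$\mu\in\partial f(z)$. For $\mu,\mu'\in\dom f^*$,
\begin{equation}\label{mid}
D_f(z,\mu)+D_f(z,\mu')\ge
f^*(\mu)+f^*(\mu')-2f^*\big(\tfrac12(\mu+\mu')\big)\ge0.
\end{equation}
The middle expression vanishes exactly when $f^*$ is affine on $[\mu,\mu']$.
Finally, suppose that $f^*$ is finite and affine on $[\mu-\eta,\mu+\eta]$,
and put $f_0=D_f(\cdot,\mu)$ and $\kappa=f^*(\mu+\eta)-f^*(\mu)$. Then
$f_0-f$ is affine, and the inequalities $D_f(z,\mu\pm\eta)\ge0$ give the
second of the relations
\begin{equation}\label{edge}
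\inf f_0=0,\qquad f_0(z)\ge|\eta\cdot z-\kappa|\quad\text{for all }z.
\end{equation}

\section{The main results}

The positive results rest on the following condition.
\begin{description}
\item[(Q)] There is $u_0\in\U$ such that, for each constant $\zeta\in\R^n$,
one has $I(\zeta,u_0,\theta_\zeta)<+\infty$ for some $\theta_\zeta\in L^p$.
\end{description}
The next two conditions concern the costs alone. For autonomous $L$, put
\[
\rho(x,u)=1+|u|^p+\min_{v\in\R^k}\big(|L(x,u,v)|+|v|^p\big).
\]
\begin{description}
\item[(G)] For each $R$ there is $c_R$ such that
$\rho(x',u)\le c_R\,\rho(x,u)$ for all $u\in\R^m$ and $|x|,|x'|\le R$.
\item[(E)] The function $g^*$ is strictly convex on $\dom g^*$. For a.e.\
$t$, if $L(t,\cdot)^*$ is finite and affine on a segment, then the endpoints
of the segment have the same $x$-component and the same $v$-component.
\end{description}
If $L=L(x,u)$, then (G) is equivalent to the Tonelli--Morrey type condition
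\begin{equation}\label{TM}
|L_x(x,u)|\le c_R'\big(1+|u|^p+|L(x,u)|\big)
\qquad(R>0,\ |x|\le R,\ u\in\R^m).
\end{equation}
Indeed, (G) implies \eqref{TM} because
$|L_x(x,u)|\le\max_{|e|\le1}L(x+e,u)-L(x,u)$. The converse is Gronwall's
inequality on the segment $[x,x']$.

\begin{proposition}\label{P}
Let $V(\bar w)$ be finite. Each of the following implies {\rm(Q)}:
\begin{itemize}
\item[\rm(a)] $\U$ contains a bounded control, as it does when
$\operatorname{int}\U\ne\emptyset$;
\item[\rm(b)] $L$ is autonomous and satisfies {\rm(G)};
\item[\rm(c)] $|L(t,z)|\le w_1(t)+c|z|^{p+1}$ for some $w_1\in L^1$ and
$c>0$;
\item[\rm(d)] the functions $L(t,\cdot)$ are polynomials of uniformly
bounded degree.
\end{itemize}
If {\rm(d)} holds and $g$ is a polynomial, then {\rm(E)} holds too.
\end{proposition}

\begin{proof}
In case (a), take a bounded $u_0$ and $\theta_\zeta=0$. In the other cases,
take $u_0\in\U$ with $J(u_0,\bar w)<+\infty$, and write
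$z_{u_0,\bar w}=(x,u_0,\bar\theta)$.

In case (b), $\rho(x(\cdot),u_0(\cdot))$ is integrable, and so is
$\rho(\zeta,u_0(\cdot))$ by (G). Let $\theta_\zeta(t)$ be the first point,
in a fixed enumeration of $\mathbb Q^k$, that attains the minimum in
$\rho(\zeta,u_0(t))$ to within $1$. This function is measurable and has the
required properties.

In case (c), convexity gives
$|\nabla L(t,z)|\le2r^{-1}\sup_{|h|\le r}|L(t,z+h)|$. With $r=1+|z|$ we get
$|\nabla L(t,z)|\le2w_1(t)+c'(1+|z|)^p$. By the mean value theorem,
$\theta_\zeta=\bar\theta$ works.

For (d), let $F\ge0$ be a convex polynomial. For $0\le s\le1/2$, the point
$sz+h$ is a convex combination of $z$, $h$, and $2h$. Hence
$0\le F(sz+h)\le F(z)+F(h)+F(2h)$. All norms on the polynomials in $s$ of
bounded degree are equivalent, so
\begin{equation}\label{poly}
F(z+h)\le c\big(F(z)+F(h)+F(2h)\big),
\end{equation}
where $c$ depends only on the degree. Apply this to
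$F(z)=L(t,z)-L(t,0)-\nabla L(t,0)\cdot z$ and $h=(\zeta-x(t),0,0)$. Again
$\theta_\zeta=\bar\theta$ works.

Finally, let a convex polynomial $f_0$ satisfy \eqref{edge}, and let
$f_0(z_j)\to0$. By \eqref{poly}, a subsequence of $f_0(z_j+\cdot)$ converges
to a polynomial $F$. Since $\eta\cdot z_j\to\kappa$, we have $F(0)=0$ and
$F(h)\ge|\eta\cdot h|$. Thus $\eta=0$, which proves (E).
\end{proof}

Three lemmas prepare the proofs of the theorems. With $u_0$ as in (Q), put
$G_N=\{t\mid|u_0(t)|\le N\}$. Let $\Xi_N$ be the space of all
$\xi=(\xi_1,\xi_2,\xi_3)\in L^\infty([0,1],\R^n\times\R^m\times\R^k)$ such
that $\xi_2$ and $\xi_3$ vanish outside $G_N$. The union $\Xi$ of the spaces
$\Xi_N$, $N\in\mathbb N$, is a vector space.

\begin{lemma}\label{L1}
Assume {\rm(Q)}. For $N\in\mathbb N$ and $S\ge1$ there are integrable
functions $h_{N,S}\ge0$ with the following property. For each
$\xi\in\Xi_N$ with $\|\xi\|_\infty\le S$, there is $\theta$ with
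$\|\theta\|_p\le2$ and
\[
I(z_{u_0,(0,\theta)}+\xi)\le
\int_0^1h_{N,1}\,dt+\int_{\{|\xi|>1\}}h_{N,S}\,dt.
\]
\end{lemma}

\begin{proof}
Choose $M$ such that $\|x_{u_0,(0,\theta)}\|_\infty\le M$ whenever
$\|\theta\|_p\le2$. Given $N$ and $S$, take a simplex $\Delta\subset\R^n$
with vertices $\zeta_0,\dots,\zeta_n$ that contains the ball
$\{|\zeta|\le M+S\}$. Let $\theta_i=\theta_{\zeta_i}$. Replacing $\theta_i$
by zero on $G_{N'}$ keeps $I(\zeta_i,u_0,\theta_i)$ finite. Taking $N'\ge N$
large, we may therefore assume that all $\theta_i$ vanish on $G_N$ and that
$\|\max_i|\theta_i|\|_p\le1$.

Let $\beta_i(\zeta)$ be the barycentric coordinates of the projection of
$\zeta$ onto $\Delta$. Put
\begin{gather*}
\Theta_S(t,\zeta)=\sum_i\beta_i(\zeta)\theta_i(t),\\
h_{N,S}(t)=\sum_i|L(t,\zeta_i,u_0(t),\theta_i(t))|
+\sup_{|z|\le M+N+S}|L(t,z)|.
\end{gather*}
If $\xi\in\Xi_N$, $|\xi(t)|\le S$, and $|x|\le M$, then
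\begin{equation}\label{fb}
L\big(t,(x,u_0(t),\Theta_S(t,x+\xi_1(t)))+\xi(t)\big)\le h_{N,S}(t).
\end{equation}
Outside $G_N$ this follows from convexity, and on $G_N$ from $\Theta_S=0$.

Given $\xi$, let $\Theta=\Theta_S$ where $|\xi(t)|>1$, and $\Theta=\Theta_1$
elsewhere. The equation
\[
\dot x=Ax+Bu_0+C\Theta(t,x+\xi_1(t)),\qquad x(0)=0,
\]
has a solution on $[0,1]$, since its right-hand side is integrable in $t$
and Lipschitz in $x$ with an integrable constant. The function
$\theta(t)=\Theta(t,x(t)+\xi_1(t))$ satisfies $\|\theta\|_p\le2$. Hence
$\|x\|_\infty\le M$, and it remains to integrate \eqref{fb}.
\end{proof}

\begin{lemma}\label{L2}
Assume {\rm(Q)}, and let $V(\bar w)$ be finite. Let
$w^*=(\alpha^*,\theta^*)$, and suppose that either $\lambda=1$ and
$w^*\in\partial V(\bar w)$, or $\lambda=0$ and
$w^*\in\partial^\infty V(\bar w)$. Then there are $\gamma\in\R^n$ and a
measurable $\mu=(\mu_1,\mu_2,\mu_3)$ with $\mu_1\in L^1$ such that, with $y$
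given by \eqref{adj},
\begin{equation}\label{rep}
\alpha^*=-y(0),\qquad\theta^*=\mu_3-C^Ty.
\end{equation}
Moreover, for every $u\in\U$ with $J(u,\bar w)<+\infty$,
\begin{equation}\label{gap}
D_{\lambda g}(x_{u,\bar w}(1),\gamma)
+\int_0^1D_{\lambda L(t,\cdot)}(z_{u,\bar w}(t),\mu(t))\,dt
\le\lambda\big(J(u,\bar w)-V(\bar w)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $(b,\xi)\in\R^n\times\Xi$, let $P(b,\xi)$ be the infimum of
\[
\lambda\big[g(x_{u,w}(1)+b)+I(z_{u,w}+\xi)\big]-\langle w^*,w-\bar w\rangle
\]
over all $(u,w)\in\U\times W$ with $I(z_{u,w}+\xi)<+\infty$. The function
$P$ is convex, $P(0,0)=\lambda V(\bar w)$, and $P<+\infty$ everywhere by
Lemma~\ref{L1}. So $P$ is finite everywhere. The Hahn--Banach theorem,
applied to the directional derivative of $P$ at the origin, gives
$\gamma\in\R^n$ and a linear functional $\ell$ on $\Xi$ such that
\[
P(b,\xi)\ge P(0,0)+\gamma\cdot b+\ell(\xi).
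\]

Let $\xi\in\Xi_N$ with $\|\xi\|_\infty\le1$, and let $E$ be measurable.
Lemma~\ref{L1}, applied to $\pm S1_E\xi$, gives
\[
S\,|\ell(1_E\xi)|\le c_N+\int_Eh_{N,S}\,dt,
\]
where $c_N$ does not depend on $S$, $E$, or $\xi$. Hence $\ell$ is bounded
on $\Xi_N$. Letting first $|E|\to0$ and then $S\to\infty$, we see that
$\ell(1_E\xi)\to0$ as $|E|\to0$. By the Radon--Nikodym theorem, $\ell$ has
an integrable density on $\Xi_N$. The densities for different $N$ are
compatible. They define a measurable $\mu$ with $\mu_1\in L^1$ and
$\ell(\xi)=\int\mu\cdot\xi\,dt$ on $\Xi$. Thus, for $u\in\U$ and
$I(z_{u,w}+\xi)<+\infty$,
\begin{equation}\label{main}
\lambda\big[g(x_{u,w}(1)+b)+I(z_{u,w}+\xi)-V(\bar w)\big]
\ge\langle w^*,w-\bar w\rangle+\gamma\cdot b+\int_0^1\mu\cdot\xi\,dt.
\end{equation}

Fix $u\in\U$ with $J(u,\bar w)<+\infty$. Let $w'=(\alpha,\theta)$, where
$\theta$ is bounded and vanishes outside some $G_N$. In \eqref{main} take
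\[
w=\bar w+w',\qquad b=-x_{0,w'}(1),\qquad\xi=-(x_{0,w'},0,\theta).
\]
The left-hand side does not depend on $w'$. The right-hand side is linear in
$w'$, so it vanishes. By \eqref{green}, this yields \eqref{rep}.

Now take $w=\bar w$ and write $z=z_{u,\bar w}$. Enumerate $\mathbb Q^d$ as
$e_1=0,e_2,\dots$. For $t\in G_N$ with $|z(t)|\le N$, let $\xi(t)$ be the
first maximizer of
\[
h\mapsto\mu(t)\cdot h-\lambda L(t,z(t)+h)+\lambda L(t,z(t))
\]
among $e_1,\dots,e_N$. Put $\xi(t)=0$ for the other $t$. Then $\xi\in\Xi_N$
and $I(z+\xi)<+\infty$. Insert this $\xi$ in \eqref{main}, let $N\to\infty$
by monotone convergence, and take the supremum over $b$. The result is
\eqref{gap}.
\end{proof}

The last lemma shows that an integrand violating (G) behaves, along suitable
controls, like an infinite penalty on an open half-space of states.

\begin{lemma}\label{L3}
Let $L$ be autonomous and violate {\rm(G)}. There are points
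$z_j=(x_j,u_j,v_j)$, numbers $M_j\ge1$, a point $x_\infty$, a unit vector
$e$, and a constant $c$ such that $|x_j-x_\infty|\le4^{-j}$ and
\begin{equation}\label{small}
|u_j|^p+|v_j|^p+|L(z_j)|+|L_x(z_j)|\le cM_j,\qquad
|L_v(z_j)|\le c(1+|v_j|)^{p-1}.
\end{equation}
In addition, for every compact $K\subset\{x\mid e\cdot(x-x_\infty)>0\}$,
\begin{equation}\label{large}
\inf_{x\in K}\rho(x,u_j)\ge8^jM_j\quad\text{for all large }j.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $L\ge0$. Then $\rho$ is finite and convex. There are
controls $u_j$ and bounded sequences $a_j,b_j$ such that, with
$f_j=\rho(\cdot,u_j)$ and $m_j=f_j(a_j)$, we have
$1<f_j(b_j)/m_j\to\infty$. Let $\nu_j$ be a subgradient of $f_j$ at $b_j$,
normalized to length one. The distance from $b_j+\nu_j$ to
$\{f_j\le f_j(b_j)\}$ is at least $1$.

Passing to a diagonal subsequence, we may assume that $b_j+\nu_j\to b$ and
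that the bounded sequences
\[
\delta_j(s)=\operatorname{dist}\big(b,\{f_j\le sm_j\}\big)
\]
converge to limits $\delta(s)$ for all integers $s\ge1$. These limits are at
least $1$, and they decrease to some $\delta\ge1$ as $s\to\infty$. After
passing to a further subsequence and relabelling,
\[
\delta_j(j)\to\delta,\qquad\delta_j(100^j)\to\delta.
\]
Let $\pi_j$ be the projection of $b$ onto $\{f_j\le jm_j\}$. Without
relabelling, restrict $j$ to an infinite set along which
$\pi_j\to x_\infty$. Then $e=(b-x_\infty)/\delta$ is a unit vector.

Suppose that $f_j(\zeta_j)\le100^jm_j$ for infinitely many $j$ and that
these $\zeta_j$ converge to $\zeta$. The segment $[\pi_j,\zeta_j]$ lies in
$\{f_j\le100^jm_j\}$. Hence $x_\infty$ is the point of $[x_\infty,\zeta]$
nearest to $b$, and $e\cdot(\zeta-x_\infty)\le0$. Therefore
\begin{equation}\label{hundred}
\min_Kf_j>100^jm_j\quad\text{for large }j.
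\end{equation}

Let $(x_j,v_j)$ minimize the coercive function
\[
(x,v)\mapsto1+|u_j|^p+L(x,u_j,v)+|v|^p+j^2m_j|x-\pi_j|.
\]
The minimum is at most $jm_j$, so $|x_j-\pi_j|\le1/j$. Minimality also gives
$|L_x(z_j)|\le j^2m_j$ and $|L_v(z_j)|\le p(1+|v_j|)^{p-1}$. So
\eqref{small} and \eqref{large} hold with $M_j=j^2m_j$. They persist when we
take a subsequence with $|x_j-x_\infty|\le4^{-j}$ and relabel, because
relabelling only lowers the indices.

For general $L$, apply this argument to $L(z)-L(0)-\nabla L(0)\cdot z$. For
$x$ in a bounded set, the two functions $\rho$ agree up to bounded factors.
These factors are absorbed by $c$ and by the margin between \eqref{hundred}
and \eqref{large}.
\end{proof}

The first theorem extends the results of \cite{AYY}. Let $\U_0$ be the set
of all $u\in\U$ such that $J(u,w)<+\infty$ for some $w$.

\begin{theorem}\label{T1}
Let $V(\bar w)$ be finite, and assume {\rm(Q)}.
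\begin{itemize}
\item[\rm(i)] One has $\partial^\infty V(\bar w)=\{0\}$.
\item[\rm(ii)] Let $\bar u$ be optimal at $\bar w$, and put
$\bar x=x_{\bar u,\bar w}$ and $\bar z=z_{\bar u,\bar w}$. A vector
$(\alpha^*,\theta^*)\in W^*$ lies in $\partial V(\bar w)$ if and only if
$L_x(\cdot,\bar z)\in L^1$ and the solution $y$ of
\[
\dot y+A^Ty=L_x(\cdot,\bar z),\qquad y(1)=-\nabla g(\bar x(1)),
\]
and the function $u^*=B^Ty-L_u(\cdot,\bar z)$ satisfy
\begin{gather}
\alpha^*=-y(0),\qquad\theta^*=L_v(\cdot,\bar z)-C^Ty,\label{form}\\
u^*\cdot(u-\bar u)\in L^1\ \text{ and }\
\int_0^1u^*\cdot(u-\bar u)\,dt\le0\quad\text{for all }u\in\U_0.
\label{normal}
\end{gather}
In particular, $\partial V(\bar w)$ has at most one element. The ``if'' part
does not need {\rm(Q)}. When $\operatorname{int}\U\ne\emptyset$, condition
\eqref{normal} means that $u^*$ belongs to $L^q$ and to the normal cone
$N(\bar u;\U)$.
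\item[\rm(iii)] Under {\rm(E)}, the set $\partial V(\bar w)$ has at most one
element, whether or not an optimal control exists.
\item[\rm(iv)] If $L$ does not depend on $v$, then $V$ is finite and
continuous on $W$. In cases {\rm(ii)} and {\rm(iii)} it is then G\^ateaux
differentiable at $\bar w$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $\lambda=0$, inequality \eqref{gap} forces $\gamma=0$ and $\mu=0$.
So $w^*=0$ by \eqref{rep}.

(ii) If $w^*\in\partial V(\bar w)$, then \eqref{gap} with $u=\bar u$ gives
$\gamma=\nabla g(\bar x(1))$ and $\mu=\nabla L(\cdot,\bar z)$. Hence
$L_x(\cdot,\bar z)\in L^1$ and \eqref{form} holds.

Now assume these two properties for some $w^*\in W^*$; in particular,
$L_v(\cdot,\bar z)\in L^q$. For $(u,w)\in\U\times W$ with $J(u,w)<+\infty$,
consider the finite convex function
\[
s\mapsto J\big(\bar u+s(u-\bar u),\bar w+s(w-\bar w)\big)
-s\langle w^*,w-\bar w\rangle,\qquad0\le s\le1.
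\]
By monotone convergence and \eqref{green}, its right derivative at $0$ is
$-\int u^*\cdot(u-\bar u)\,dt\in[-\infty,+\infty)$. The vector $w^*$ is a
subgradient exactly when all these derivatives are nonnegative, and this is
\eqref{normal}.

Let $\operatorname{int}\U\ne\emptyset$. The bounded elements of $\U$ belong
to $\U_0$ and are dense in $\U$. Take a bounded interior point $u_1$. By
\eqref{normal} with $u=u_1$ and $u=u_1+h$, the integrals
$\int u^*\cdot h\,dt$ are bounded above over all bounded $h$ of small $L^p$
norm. Thus $u^*\in L^q$, and $u^*\in N(\bar u;\U)$ by density. The converse
is clear.

(iii) Let $(\gamma,\mu)$ and $(\gamma',\mu')$ correspond to two subgradients
as in Lemma~\ref{L2}. Add the two inequalities \eqref{gap}, use \eqref{mid},
and take the infimum over $u$. It follows that $g^*$ is finite and affine on
$[\gamma,\gamma']$, and that $L(t,\cdot)^*$ is finite and affine on
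$[\mu(t),\mu'(t)]$ for a.e.\ $t$. By (E), $\gamma=\gamma'$, $\mu_1=\mu_1'$,
and $\mu_3=\mu_3'$. The subgradients coincide by \eqref{rep}.

(iv) Every bounded set of states lies in a simplex. So (Q) and convexity
show that $J(u_0,\cdot)$, and hence $V$, is bounded above on bounded sets.
\end{proof}

We next show that (G) cannot be weakened for any autonomous integrand. We
use the following assumption, which is (A5) in \cite{AYY} and implies the
kernel and closed range conditions of that paper.
\begin{description}
\item[(H3)] There is $c>0$ such that, for a.e.\ $t$,
$|C^T(t)\zeta|\ge c|\zeta|$ for all $\zeta\in\R^n$.
\end{description}

\begin{theorem}\label{T2}
Fix $A,B,C,g$, and an autonomous $L$ satisfying {\rm(H1)--(H3)}. The
following are equivalent:
\begin{itemize}
\item[\rm(a)] $L$ satisfies {\rm(G)};
\item[\rm(b)] for every convex $\U$, the set $\partial V(\bar w)$ has at
most one element whenever an optimal control exists at $\bar w$;
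\item[\rm(c)] for every convex $\U$, one has
$\partial^\infty V(\bar w)=\{0\}$ whenever $V(\bar w)$ is finite.
\end{itemize}
If {\rm(G)} fails, then $\partial V(\bar w)$ contains a half-line for some
one-point set $\U$ and some $\bar w$.
\end{theorem}

\begin{proof}
By Proposition~\ref{P} and Theorem~\ref{T1}, (a) implies (b) and (c).
Suppose that (G) fails, and take the objects given by Lemma~\ref{L3}.

\emph{Step 1} (a trajectory through the points $z_j$). Choose
$r_j\in(0,4^{-j})$ so that, for $|x-x_j|\le r_j$, the values of $L$ and
$\nabla L$ at $(x,u_j,v_j)$ differ from those at $z_j$ by at most $1$. By
\eqref{small}, there is $c'\ge1$, independent of $j$, such that
$|Ax+Bu_j+Cv_j|\le c'M_j$ for these $x$.

Divide $T_j=[1-2\cdot4^{-j},1-4^{-j}]$, $j\ge1$, into equal cells of length
$l_j\le r_j$. On the initial part of each cell, of length $l_j/(2c'M_j)$,
put $\bar u=u_j$ and $\bar\theta=v_j$, and let $\bar x$ solve the state
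equation starting from $x_j$. It moves by at most $l_j/2$, so it stays
within $r_j$ of $x_j$. On the rest of the cell let $\bar x$ return affinely
to $x_j$, with speed at most $1$. The union $E_j$ of the initial parts has
measure
\begin{equation}\label{Ej}
|E_j|=4^{-j}/(2c'M_j).
\end{equation}
Put $\bar x=x_1$ on $[0,1/2]$ and $\bar x(1)=x_\infty$. Interpolate affinely
between $T_j$ and $T_{j+1}$; the speed there is at most $5/2$. Outside
$\bigcup_jE_j$, put
\[
\bar u=0,\qquad\bar\theta=C^T(CC^T)^{-1}(\dot{\bar x}-A\bar x).
\]
By (H3), $\bar z=(\bar x,\bar u,\bar\theta)$ is essentially bounded there.
From \eqref{small} and \eqref{Ej} we get
\[
\bar u,\bar\theta\in L^p,\qquad L(\bar z),L_x(\bar z)\in L^1,\qquad
L_v(\bar z)\in L^q.
\]
The function $\bar x$ is continuous on $[0,1]$ and solves the state equation
on $[0,1)$. So $\bar x=x_{\bar u,\bar w}$ for $\bar w=(x_1,\bar\theta)$. Let
$\U=\{\bar u\}$. Then \eqref{normal} is trivial, and
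$\partial V(\bar w)\ne\emptyset$ by the ``if'' part of Theorem~\ref{T1}(ii).

\emph{Step 2} (an implicit endpoint constraint). Let $w=(\alpha,\theta)$ and
$x=x_{\bar u,w}$, and suppose that $e\cdot(x(1)-x_\infty)>0$. By continuity
of $x$, \eqref{large}, and \eqref{Ej}, for large $j$ we have
\[
\int_{E_j}\big(1+|\bar u|^p+|\theta|^p+|L(x,\bar u,\theta)|\big)dt
\ge\int_{E_j}\rho(x,u_j)\,dt\ge\frac{2^j}{2c'}.
\]
Hence $V(w)=+\infty$. Since $x(1)-x_\infty=x_{0,w-\bar w}(1)$, the
functional $w'\mapsto e\cdot x_{0,w'}(1)$ belongs to
$\partial^\infty V(\bar w)$. It is nonzero, because the fundamental matrix
of $\dot x=Ax$ is invertible. As
$\partial V(\bar w)+\partial^\infty V(\bar w)\subset\partial V(\bar w)$, the
subdifferential contains a half-line. Both (b) and (c) fail.
\end{proof}

By Proposition~\ref{P}(c), the growth exponent $p$ of \cite{AYY} can be
raised to $p+1$ for every $\U$. Beyond that exponent, any proper lower
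semicontinuous convex function can occur.

\begin{theorem}\label{T3}
Let $\omega:(0,\infty)\to[0,\infty)$ satisfy $\omega(r)/r^{p+1}\to\infty$ as
$r\to\infty$. Let $k=n$, $m=2n+2$, $g=0$, $A=0$, and let $C$ be the
identity. There are a constant matrix $B$ and a convex $C^\infty$ integrand
$L(x,u)$ such that
\[
|L(x,u)|\le\omega(|(x,u)|)\quad\text{for all large }|(x,u)|,
\]
with the following property. For every proper lower semicontinuous convex
function $f$ on $W$, there is a closed convex set $\U\subset U$ for which
$V=f$ and a unique optimal control exists at each point of $\dom f$.
\end{theorem}

\begin{proof}
The function $\sigma(s)=2^{-p-2}\inf_{r\ge s/2}\omega(r)/r^{p+1}$, $s>0$, is
nondecreasing and tends to infinity. Put $\psi(s)=0$ for $s\le0$ and
$\psi(s)=\int_0^se^{-1/\tau}d\tau$ for $s>0$. Then $\psi$ is smooth, convex,
and nondecreasing, and $0<\psi(s)\le s$ for $s>0$.

Define numbers $a_j,c_j$ inductively. Put $S_j=1+\sum_{i<j}c_i$, choose
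$a_j\ge j$ larger than all previous $a_i$ with $\sigma(a_j)\ge16^jS_j$, and
put $M_j=S_ja_j^p$ and $c_j=8^jM_j$. The locally finite sum
\[
\varphi(s)=\sum_{j\ge1}c_j\psi(s-a_j)
\]
is smooth, convex, and nondecreasing. For $s\ge a_j$, its $j$th term is at
most $8^jS_js^{p+1}\le2^{-j}\sigma(s)s^{p+1}$. Hence
$\varphi(2r)\le\omega(r)/2$. Also $a_j^p+\varphi(a_j)\le M_j$.

Take a dense sequence $(\tau_j)$ in $[0,1]$ and intervals $E_j\subset[0,1]$
of length $2^{-j}/M_j$ with $\tau_j\in E_j$. The function
$\bar a=\sup_ja_j1_{E_j}$ satisfies
\[
\int_0^1\big(\bar a^p+\varphi(\bar a)\big)dt\le\sum_jM_j|E_j|=1.
\]
Every nonempty open interval $T\subset[0,1]$ contains infinitely many $E_j$.
For these $j$ and for $\delta>0$, the integral of $\varphi(\bar a+\delta)$
over $E_j$ is at least $c_j\psi(\delta)|E_j|=4^j\psi(\delta)$. So
\begin{equation}\label{wall}
\int_T\varphi(\bar a+\delta)\,dt=+\infty.
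\end{equation}

Write $u=(a,\zeta,\eta,r)\in\R\times\R^n\times\R^n\times\R$. Choose $B$ so
that the state equation is $\dot x=\theta-\eta$, and put
\[
L(x,u)=\varphi\Big(a+\sqrt{1+|x-\zeta|^2}-1\Big)+r.
\]
This function is smooth and convex. With $R=|(x,u)|$, we have
$|L|\le\varphi(2R)+R\le\omega(R)$ for large $R$.

Let $c_0=\int_0^1\varphi(\bar a)\,dt$. Given $f$, define the closed convex
set
\[
\U=\big\{(\bar a,\zeta,\eta,r)\in U\mid
\zeta\text{ and }r\text{ are constant},\ r+c_0\ge f(\zeta,\eta)\big\}.
\]
By \eqref{wall} and continuity of $x$, a control in $\U$ has finite cost
only if $x\equiv\zeta$, that is, $(\zeta,\eta)=(\alpha,\theta)$. Its cost is
then $r+c_0$. Hence $V=f$, and for $w\in\dom f$ the only optimal control is
$(\bar a,\alpha,\theta,f(w)-c_0)$.
\end{proof}

Taking support functions for $f$, we see that every nonempty weak$^*$ closed
convex subset of $W^*$ occurs as $\partial V(0)$.

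\medskip
It remains to decide when existence of an optimal control is needed. Let
$g(x)$ and $L(x,u)$ be convex and $C^1$. By an \emph{extension} of $(g,L)$
we mean a problem as in Section~2 with the following data. The control is
$(u,u')$, where $u'$ has any finite dimension. The terminal cost is $g$ plus
an affine function. The integrand is $L(x,u)$ plus an affine function of
$(x,u,u')$. The matrices satisfying (H1) and the convex constraint set are
arbitrary.

\begin{theorem}\label{T4}
For convex $C^1$ functions $g(x)$ and $L(x,u)$, the following are
equivalent:
\begin{itemize}
\item[\rm(a)] conditions \eqref{TM} and {\rm(E)} hold;
\item[\rm(b)] for every extension of $(g,L)$, the optimal value function is
G\^ateaux differentiable wherever it is finite.
\end{itemize}
If {\rm(a)} fails, then some extension with a closed constraint set has a
finite continuous optimal value function that is not differentiable. If
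{\rm(E)} fails, this set can be a half-space.
\end{theorem}

\begin{proof}
Conditions \eqref{TM} and (E) pass to extensions. So (a) implies (b) by
Proposition~\ref{P}(b) and Theorem~\ref{T1}(iii),(iv).

Suppose that \eqref{TM} fails. Apply the construction of Theorem~\ref{T2} to
the equation $\dot x=\theta$. It gives $\bar u$, $\bar x$, $\bar w$, and an
optimal value function $V_0$ with two different subgradients
$(\alpha_i^*,\theta_i^*)$ at $\bar w$. We can take $\theta_1^*=-y$ and
$\theta_2^*=-y+e$, and both are bounded by some constant $K$.

Consider the extension with controls $(u,\eta,r)$, state equation
$\dot x=\eta+\theta$, integrand $L(x,u)+r$, and constraints $u=\bar u$,
$r\ge K|\eta|$. Its optimal value function is
\[
V(\alpha,\theta)=\inf_{\eta\in L^p}
\big\{V_0(\alpha,\theta+\eta)+K\|\eta\|_1\big\}.
\]
Since $\int\theta_i^*\cdot\eta\,dt+K\|\eta\|_1\ge0$, we have
$V(\bar w)=V_0(\bar w)$, and both vectors lie in $\partial V(\bar w)$. For
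any $w$, we can choose $\eta$ so that $x$ is affine on $[0,1/2]$ and equals
$\bar x$ on $[1/2,1]$. As $\bar u=0$ a.e.\ on $[0,1/2]$, this bounds $V$
from above on bounded sets. So $V$ is finite and continuous.

Suppose now that (E) fails. Apply \eqref{edge} to one of the functions $g,L$
that violates (E). Apply it to the other one with $\eta=0$ and with $\mu$
its gradient at the origin. After adding affine functions, we may thus
assume that $\inf g=\inf L=0$ and
\[
g(x)\ge|a_0\cdot x-\kappa_0|,\qquad
L(x,u)\ge|a_1\cdot x+b\cdot u-\kappa_1|,
\]
where exactly one of $a_0,a_1$ is nonzero. Put $a=a_0+a_1$. Take the state
equation $\dot x=u'+\theta$ and, with $X(t)=\int_0^tu'\,d\tau$, the
half-space
\[
\U=\Big\{(u,u')\ \Big|\
a_0\cdot X(1)+\int_0^1(a_1\cdot X+b\cdot u)\,dt\ge\kappa_0+\kappa_1\Big\}.
\]
It contains a bounded control, and $V\ge0$. So $V$ is finite and continuous
by Theorem~\ref{T1}(iv).

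For $\theta=0$ we have $x=\alpha+X$, and the constraint reads
\[
\Lambda:=a_0\cdot x(1)-\kappa_0+\int_0^1(a_1\cdot x+b\cdot u-\kappa_1)\,dt
\ge a\cdot\alpha.
\]
The cost of any control is at least $|\Lambda|$. Hence
$V(\alpha,0)\ge a\cdot\alpha$.

Let $a\cdot\alpha<0$ and $0<3\varepsilon<|a\cdot\alpha|$. Choose points with
$g(x')<\varepsilon$ and $L(x'',u'')<\varepsilon$. Put $u\equiv u''$. Let $x$
move affinely from $\alpha$ to $x''$ on $[0,\tau]$, rest there, and move
affinely to $x'$ on $[1-\tau,1]$. For small $\tau$ the cost is below
$3\varepsilon$. Then $\Lambda>-3\varepsilon>a\cdot\alpha$, so the control is
feasible. Thus $V(\alpha,0)=0$ when $a\cdot\alpha<0$, and $V(0,0)=0$ by
continuity. Together with $V(\alpha,0)\ge a\cdot\alpha$, this shows that $V$
is not differentiable at the origin.
\end{proof}

\section{Illustrative examples}

We use the vehicle model of \cite[Section~4]{AYY}, with $p=2$:
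\[
\dot x_1=x_2+\theta_1,\qquad\dot x_2=u_1+\theta_2,\qquad x(0)=\alpha.
\]
Assumptions (H1) and (H3) hold. The terminal position is
\[
x_1(1)=\ell(w)+\int_0^1(1-t)u_1\,dt,\qquad
\ell(w)=\alpha_1+\alpha_2+\int_0^1\big(\theta_1+(1-t)\theta_2\big)dt.
\]
We write $s_+=\max\{s,0\}$.

\begin{ex}[An optimal control exists, but the growth is too fast]
Add two controls $u_2,u_3$. Let $g=0$ and
\[
L(x,u)=-u_1+\big[(x_1+u_2)^2-u_3\big]_+^5.
\]
This integrand is convex, $C^4$, and piecewise polynomial. With
$s(t)=(1-t)^{-1/5}$, let $\U\subset L^2$ be given by
\[
-1\le u_1\le0,\qquad u_2=s,\qquad u_3=s^2.
\]
On $\U$, the second term of $L$ equals $[x_1(x_1+2s)]_+^5$. It vanishes for
$-2\le x_1\le0$, and it is at least $32x_1^5/(1-t)$ for $x_1>0$. So finite
cost forces $x_1(1)\le0$, and therefore $V\ge\ell_+$.

At $\bar w=((-1,1),0)$ we have $\ell(\bar w)=0$, and $u_1=0$ is optimal with
cost zero. The control $u_1\equiv-1$ gives $-1\le x_1\le-1/2$ at $\bar w$.
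Hence $V\le1$ near $\bar w$, and $V$ is continuous there.

Let $|\alpha-(-1,1)|+\|\theta\|_\infty$ be small, and put
$\tau=1-\sqrt{1-2\ell(w)_+}$. Take $u_1=-1$ on $[0,\tau]$ and $u_1=0$
afterwards. Then $x_1$ increases from $\alpha_1>-2$ to $x_1(1)\le0$. Thus
$V(w)\le\tau=\ell(w)_++O(\ell(w)^2)$. The directional derivative of $V$ at
$\bar w$ equals $\ell_+$ in bounded directions, and by density in all
directions. Consequently,
\[
\partial V(\bar w)=\{\lambda\ell\mid0\le\lambda\le1\}.
\]
So Proposition~\ref{P}(d) does not extend to piecewise polynomials.
\end{ex}

\begin{ex}[The growth is admissible, but no optimal control exists]
Take the scalar control $u_1$, the integrand $L=0$, and
\[
g(x)=\sqrt{x_1^2+e^{2x_2}},\qquad
\U=\Big\{u_1\in L^2\ \Big|\ \int_0^1(1-t)u_1\,dt\ge0\Big\}.
\]
The function $g$ is convex and real analytic. Every assumption of
\cite[Theorem~3.1]{AYY} holds, except existence of a solution. The reachable
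terminal states form the half-plane $\{x_1\ge\ell(w)\}$. Letting
$x_2\to-\infty$ gives $V=\ell_+$. Hence $\partial V(w)$ is a segment at
every point of the hyperplane $\ell(w)=0$. Here (E) fails, since $g^*$
vanishes on $[-1,1]\times\{0\}$.
\end{ex}

\begin{ex}[The subdifferential can be empty]
Let $\U$ be the unit ball of $L^2$, $g=0$, and $L=|v_1|^3$. The growth has
order $p+1$, and $V(w)=\int_0^1|\theta_1|^3dt$. At
$\bar\theta=(t^{-1/4},0)$ the value is finite and every control in $\U$ is
optimal. However, $L_v=(3t^{-1/2},0)$ is not in $L^2$. By Theorem~\ref{T1},
$\partial V(\bar w)=\emptyset$ and $\partial^\infty V(\bar w)=\{0\}$. So
independence of $v$ cannot be omitted from Theorem~\ref{T1}(iv).
\end{ex}

\end{document}
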